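# A Randomized Tseng-Type Method for Split Variational Inequalities with Multiple Output Sets: Strong Convergence and Complexity in the Number of Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study solvable split variational inequality problems with $N$ output sets in Hilbert spaces, where the cost operators are pseudomonotone and uniformly continuous. We propose a randomized Tseng-type method that uses no linesearch, operator norm or modulus of continuity. Every run converges strongly to the minimum-norm solution, without any weak continuity condition. The method also returns a weighted list of points on which each of the $N+1$ inequalities has small mean residual, and we bound the cost of this certificate for every modulus of continuity. For Lipschitz operators, accuracy $\varepsilon$ takes $O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ operator evaluations in expectation. This order is optimal over the class of all Hilbert spaces, whereas the simultaneous method of Alakoya and Mewomo needs at least order $N\varepsilon^{-2}$ in the worst case. Under a uniform form of pseudomonotonicity, with known moduli and a known bound on the operator norms, a second method returns a single point at which all residuals are small. For monotone Lipschitz operators its expected cost is $O(N\varepsilon^{-2/3}+N^{3/5}\varepsilon^{-2})$, which is optimal when $N\ge\varepsilon^{-10/3}$.

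**Keywords:** split inverse problems; multiple output sets; pseudomonotone operators; non-Lipschitz operators; Tseng's extragradient method; oracle complexity

**MSC:** 65K15; 47J25; 90C33; 90C60

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem (VIP) asks for $p\in C$ such that
$$\langle Ap,x-p\rangle\ge0\quad\forall x\in C. \tag{1}$$
We write $VI(C,A)$ for its solution set. Tseng's method [1] treats (1) with one projection and two evaluations of $A$ per iteration. A recent analysis of self-adaptive step sizes for a single non-Lipschitz VIP is given in [2].

In a *split inverse problem*, linear images of the unknown must solve further problems in other spaces. Examples are the split feasibility problem [3], the split variational inequality problem [4] and the split feasibility problem with multiple output sets [5]. Alakoya and Mewomo [6] studied a common generalization. For $i=0,\dots,N$, let $C_i$ be a nonempty, closed and convex subset of a real Hilbert space $H_i$, let $A_i:H_i\to H_i$, and let $T_i:H\to H_i$ be bounded and linear, with $H_0=H$ and $T_0=I$. The *split variational inequality problem with multiple output sets* (SVIPMOS) is to find
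$$x\in\Omega:=\bigcap_{i=0}^NT_i^{-1}(S_i),\qquad S_i:=VI(C_i,A_i). \tag{2}$$

The main theorem of [6] asserts that a relaxed inertial Tseng method converges strongly to the minimum-norm point of $\Omega$. It assumes that the $A_i$ are pseudomonotone and uniformly continuous, and that $\|A_i(\cdot)\|$ satisfies a weak lower semicontinuity condition. A projection and contraction counterpart appears in [7]. The theorem of [6] gives no rate, and its method processes all outputs in order to make one move.

We ask how the work must grow with $N$. Put $m=N+1$ and define the residuals
$$\rho_i(x)=\|T_ix-P_{C_i}(T_ix-A_iT_ix)\|.$$
An *$\varepsilon$-solution* is a point $x$ with $\max_i\rho_i(x)\le\varepsilon$. An *$\varepsilon$-certificate* is a finite list of points $z_k$, with weights $\gamma_k\ge0$ of sum one, such that
$$\sum_k\gamma_k\rho_i(z_k)\le\varepsilon\quad\text{for every }i=0,\dots,N. \tag{3}$$
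Note that (3) does not average over the outputs.

The closest complexity results that we know concern minimization of the maximum of $N$ convex Lipschitz functions. Carmon et al. [8] proved a lower bound of order $N\varepsilon^{-2/3}+\varepsilon^{-2}$, and Asi et al. [9] matched it up to logarithmic factors by accelerated proximal methods. These results apply to feasibility problems through distance functions. They do not apply to the residuals $\rho_i$, which need not be convex even for monotone operators. Madariaga [10] proved almost sure and mean-square strong convergence of a stochastic Haugazeau method for best approximation.

Our results are as follows. The constants in the $O(\cdot)$ bounds depend on the moduli of the operators, on $\max_i\|T_i\|$ and on the norm of the solution, but not on $N$ or the dimensions.

- For uniformly continuous pseudomonotone operators and $\Omega\neq\emptyset$, every run of Algorithm 1 converges strongly to the minimum-norm solution. The weak lower semicontinuity condition of [6] is not needed (Theorem 1).
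- If $\omega$ is a common concave modulus of continuity with $\omega(s)\ge s$, the same algorithm finds a $3\omega(\delta)$-certificate with $O(m\delta^{-2/3}+\delta^{-2})$ expected evaluations, for every $\delta\in(0,1]$ and without knowing $\omega$ (Theorem 1). For Lipschitz operators this order is optimal (Theorem 3).
- For uniformly pseudomonotone operators with known moduli and norm bounds, Algorithm 2 finds an $\varepsilon$-solution (Theorem 2). For monotone $\nu$-Hölder operators its expected cost is $O(m\varepsilon^{-2/(3\nu)}+m^{3/(3+2\nu)}\varepsilon^{-2/\nu})$. The first term is optimal for large $m$. We do not know whether the second is.
- For Lipschitz quasimonotone operators with a common Minty solution, the certificate bound still holds, but an $\varepsilon$-solution requires order $m\varepsilon^{-2}$ evaluations when $m\ge\varepsilon^{-2}$ (Theorem 3 and Remark 4).

Several ingredients are known. The half-space attached to a Tseng step comes from projection and contraction methods [11]. The outer projections are those of Haugazeau (see [12]), and retaining old half-spaces is the idea of the shrinking projection method [13]. Sampling violated constraints more often goes back to Clarkson [14]; see also [15]. Our potential is the scalar form of the barrier in [16], and its weights also occur in [17]. We combine these tools with full inspections at random times, weighted by the reciprocal of the observed violation. This yields the exponent $2/3$ without convex residuals or acceleration.

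Section 2 contains preliminary lemmas. Section 3 presents the algorithms and Section 4 analyzes them. Applications are given in Section 5, lower bounds in Section 6 and conclusions in Section 7.

## 2. Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(cs)\le c\,\omega(s)$ for $c\ge1$. We write $s_+=\max\{s,0\}$.

**Definition 1.** *An operator $A:H\to H$ is called*

(i) *monotone on $C$ if $\langle Av,y-v\rangle\le\langle Ay,y-v\rangle$;*

(ii) *uniformly pseudomonotone on $C$, with modulus $\chi$, if $\langle Av,y-v\rangle\le\chi(\langle Ay,y-v\rangle_+)$;*

(iii) *pseudomonotone on $C$ if $\langle Ay,y-v\rangle\le0$ implies $\langle Av,y-v\rangle\le0$;*

(iv) *quasimonotone on $C$ if $\langle Ay,y-v\rangle<0$ implies $\langle Av,y-v\rangle\le0$,*

*in each case for all $y,v\in C$.*

**Remark 1.** Each property implies the next. If $A=\varphi B$, where $B$ is monotone and the scalar function $\varphi$ takes values in $[c_1,c_2]\subset(0,\infty)$ on $C$, then (ii) holds with $\chi(s)=(c_2/c_1)s$. Every continuous pseudomonotone operator on a compact set $C$ also satisfies (ii). Indeed, the function
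$$s\mapsto\sup\{\langle Av,y-v\rangle:\ y,v\in C,\ \langle Ay,y-v\rangle\le s\}$$
is bounded and, by compactness, tends to $0$ as $s\downarrow0$. Hence it is majorized by a modulus.

**Lemma 1** ([18])**.** *If $A$ is continuous and pseudomonotone on $C$, then $VI(C,A)$ equals the set of Minty solutions $\{p\in C:\langle Ay,y-p\rangle\ge0\ \forall y\in C\}$. In particular, it is closed and convex.*

A *Tseng step* for $(C,A)$ at $u\in H$, with step size $\lambda>0$, computes
$$y=P_C(u-\lambda Au),\quad a=u-y,\quad b=\lambda(Au-Ay),\quad d=a-b,\quad Q=\{v:\langle d,v-y\rangle\le0\}. \tag{4}$$
Tseng's usual next iterate is $u-d$. The following facts are essentially standard.

**Lemma 2.** *Let $A$ be continuous and pseudomonotone on $C$. Then:*

(i) *$\lambda\langle Ay,y-v\rangle\le\langle d,y-v\rangle$ for all $v\in C$, and $VI(C,A)\subset Q$;*

(ii) *$\|a\|\le\operatorname{dist}(u,Q)+\|b\|$;*

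(iii) *if $\lambda\le1$, then $\|u-P_C(u-Au)\|\le\|a\|/\lambda$.*

**Proof.** (i) The projection inequality reads $\langle a-\lambda Au,v-y\rangle\le0$, and $a-\lambda Au=d-\lambda Ay$. The inclusion then follows from Lemma 1.

(ii) We may assume that $\|b\|<\|a\|$, so $d\ne0$. Then
$$2\langle d,a\rangle=\|d\|^2+\|a\|^2-\|b\|^2\ge2\|d\|\sqrt{\|a\|^2-\|b\|^2}\ge2\|d\|(\|a\|-\|b\|),$$
and $\operatorname{dist}(u,Q)=\langle d,a\rangle/\|d\|$.

(iii) Let $a'=u-P_C(u-Au)$. Adding the projection inequalities for the step sizes $\lambda$ and $1$ gives $\langle a/\lambda-a',a-a'\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|a'\|-\|a\|)(\|a'\|-\|a\|/\lambda)\le0$. □

For $\ell\in\mathbb R^m$, define
$$\Psi(\ell)=\min_{\mu>\max_i\ell_i}\Big(\mu+\sum_i\frac1{\mu-\ell_i}\Big),\qquad q_i(\ell)=\frac1{(\mu(\ell)-\ell_i)^2},$$
where $\mu(\ell)$ is the unique minimizer. The optimality condition says that $\sum_iq_i(\ell)=1$.

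**Lemma 3** (cf. [16,17])**.** *We have $\Psi(0)=2\sqrt m$ and $\max_i\ell_i\le\Psi(\ell)$. If $h\in[0,\infty)^m$ and $\sum_iq_i(\ell)h_i^2\le1/4$, then $\Psi(\ell+h)\le\Psi(\ell)+1$.*

**Proof.** The first two statements are immediate. Put $g_i=\mu(\ell)-\ell_i$. The hypothesis gives $h_i\le g_i/2$, so $\mu(\ell)$ is admissible for $\ell+h$. Hence
$$\Psi(\ell+h)-\Psi(\ell)\le\sum_i\frac{h_i}{g_i(g_i-h_i)}\le2\sum_iq_i(\ell)h_i\le2\Big(\sum_iq_i(\ell)h_i^2\Big)^{1/2}\le1.\qquad\square$$

Finally, let $W(x)=\{p\in H:\langle x,p-x\rangle\ge0\}$. Then
$$\|p-x\|^2\le\|p\|^2-\|x\|^2\quad\forall p\in W(x). \tag{5}$$
If $D$ is nonempty, closed and convex and $x=P_D(0)$, then $D\subset W(x)$.

## 3. Main Results

We work under the following conditions.

**Assumption A.**

(A1) Each $A_i$ is uniformly continuous on $H_i$ and pseudomonotone on $C_i$.

(A2) $\Omega\ne\emptyset$.

(A3) $\{\xi_n\}$ is a summable sequence of positive numbers.

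By (A1), for every $e>0$ there is $L_e\ge1$ with $\|A_iu-A_iv\|\le L_e\|u-v\|+e$ for all $i,u,v$. Taking the infimum over $e$ gives a modulus $\omega$ such that
$$\|A_iu-A_iv\|\le\omega(\|u-v\|),\qquad\omega(s)\ge s. \tag{6}$$
We fix any modulus satisfying (6) and any $\tau\ge\max_i\|T_i\|$, and we put
$$\hat x=P_\Omega(0),\qquad R=\|\hat x\|,\qquad \bar R^2=2R^2+\sum_n\xi_n.$$

Both algorithms repeat the following cycle. Its inputs are a point $x_n$, a vector $\ell^n\in\mathbb R^m$, a closed convex set $F_n\supset\Omega$, and rules $G_0,\dots,G_N$ that assign to each $x\in H$ a closed convex set $G_i(x)\supset\Omega$. All inputs are determined by the earlier cycles.

**Cycle $n$.**

**Step 1.** Draw $i_0,\dots,i_{m-1}$ independently, each equal to $i$ with probability $\tilde q_i=\frac12\big(q_i(\ell^n)+\frac1m\big)$. Independently, draw $J$ uniformly from $\{0,\dots,m-1\}$.

**Step 2.** Set $v_0=x_n$ and compute
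$$v_{j+1}=P_{G_{i_j}(v_j)\cap W(v_j)\cap F_n}(0),\qquad j=0,\dots,m-1.$$

**Step 3.** Set $z_n=v_J$ and compute $r_{n,i}=\operatorname{dist}(z_n,G_i(z_n))$ for all $i$. Let $i^*$ be the first index that maximizes $r_{n,i}$, and compute
$$x_{n+1}=v_{m+1}=P_{G_{i^*}(z_n)\cap W(v_m)\cap F_n}(0).$$

**Step 4.** Compute
$$s_n=\Big(2\sum_i\tilde q_ir_{n,i}^2+\frac{\xi_n}m\Big)^{1/2},\qquad\ell_i^{n+1}=\ell_i^n+\frac{r_{n,i}}{2s_n}.$$

To *reset* after cycle $n$ means to replace $\ell^{n+1}$ by $0$. The resets divide the cycles into consecutive *stages*. Let $I_n$ be the set of cycles $k\le n$ in the stage of $n$, and put
$$\gamma_{n,k}=\frac{s_k^{-1}}{\sum_{l\in I_n}s_l^{-1}}\quad(k\in I_n),\qquad\bar z_n=\sum_{k\in I_n}\gamma_{n,k}z_k,\qquad B_n=\max_i\sum_{k\in I_n}\gamma_{n,k}r_{k,i}.$$

**Algorithm 1. A self-adaptive randomized Tseng-type method for the SVIPMOS (2).**

**Step 0.** Set $x_1=0$, $\ell^1=0$, $\lambda_1=1$ and $n=1$.

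**Step 1.** Run cycle $n$ with
$$F_n=\bigcap\{W(x_k):k\le n,\ k\text{ a power of }2\},\qquad G_i(x)=T_i^{-1}(Q),$$
where $Q$ is given by the Tseng step for $(C_i,A_i)$ at $T_ix$ with step size $\lambda_n$. Denote by $y_{n,i},a_{n,i},b_{n,i}$ the vectors (4) obtained for $x=z_n$.

**Step 2.** Compute
$$\alpha_n=\max_i\sum_{k\in I_n}\gamma_{n,k}\|a_{k,i}\|,\qquad\beta_n=\max_i\sum_{k\in I_n}\gamma_{n,k}\|b_{k,i}\|,\qquad\Gamma_n=\frac{\max\{\alpha_n,2\beta_n\}}{\lambda_n}.$$

**Step 3.** If $2\beta_n>\alpha_n$, set $\lambda_{n+1}=\lambda_n/2$ and reset. Otherwise set $\lambda_{n+1}=\lambda_n$. Increase $n$ by one and go to Step 1.

**Remark 2.** A cycle of Algorithm 1 uses $2m$ Tseng steps, each with one application of $T_i$ and one of $T_i^*$. The other projections are onto intersections of at most $2+\log_2n$ explicit half-spaces, and they involve no further access to the data. We measure cost by the number of Tseng steps.

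**Remark 3.** Our step sizes may tend to zero. The proof of [6, Lemma 5] obtains a positive lower bound for its step sizes by writing the additive constant in the uniform continuity estimate as a fixed multiple of $\|T_iw_n-y_{n,i}\|$. This is not possible when that norm tends to zero. We use no result of [6].

The second algorithm returns a single point. It requires all $A_i$ to be uniformly pseudomonotone on $C_i$ with a common modulus $\chi$. Given $\delta>0$ and $M\ge1$, choose $\eta\in(0,\delta]$ such that
$$\chi\big(21M\delta\,\omega(\eta)\big)\le\delta\,\omega(\delta). \tag{7}$$

**Inner routine at $(x,i)$.** Set $u_0=T_ix$. For $t=0,1,\dots$, perform the Tseng step for $(C_i,A_i)$ at $u_t$ with step size $\eta/(2\omega(\eta))$. If $\|a\|>\eta$, let $u_{t+1}$ be the projection of $u_0$ onto
$$Q\cap\{v:\langle u_t-u_0,v-u_t\rangle\ge0\}.$$
Otherwise stop and return
$$Y_i(x)=y,\qquad G_i(x)=\{p\in H:\langle u_t-u_0,T_ip-u_t\rangle\ge0\}.$$

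**Algorithm 2. A method for computing one approximate solution of (2).**

**Step 0.** Set $x_1=0$, $\ell^1=0$ and $n=1$.

**Step 1.** Let $c_n=x_{\min I_n}$ be the first point of the current stage. Run cycle $n$ with $F_n=W(c_n)$ and with $G_i$ given by the inner routine.

**Step 2.** If $\|x_{n+1}\|^2-\|c_n\|^2>(M\delta/\tau)^2$, reset. If this inequality fails and $\tau B_n\le\delta$, stop and return $\bar z_n$.

**Step 3.** Increase $n$ by one and go to Step 1.

## 4. Convergence Analysis

The first three lemmas hold for any finite or infinite sequence of cycles started from $x_1=0$ and $\ell^1=0$. Sums over $n$ run over the cycles that are executed. The lemmas apply to Algorithm 1 by Lemma 2(i), and to Algorithm 2 by Lemma 7 below.

**Lemma 4.** *The cycles are well defined. Every generated point $v$ satisfies $\Omega\subset W(v)$ and $\|v-\hat x\|^2\le R^2-\|v\|^2$. The norms of the generated points are nondecreasing. With $\Delta_n=\|x_{n+1}\|^2-\|x_n\|^2$, we have $\sum_n\Delta_n\le R^2$, and in cycle $n$*
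$$\sum_{j=0}^m\|v_{j+1}-v_j\|^2\le\Delta_n,\qquad\max_ir_{n,i}^2\le\|z_n-x_{n+1}\|^2\le(m+1)\Delta_n. \tag{8}$$

**Proof.** We have $W(0)=H$. By induction, each new point $v$ is the projection of $0$ onto a closed convex set containing $\Omega$, so $\Omega\subset W(v)$. This also shows that the sets $F_n$ of both algorithms contain $\Omega$.

Applying (5) with $p=\hat x$ gives the estimate for $\|v-\hat x\|$, and hence $\|v\|\le R$. Since $v_{j+1}\in W(v_j)$, (5) also gives $\|v_{j+1}-v_j\|^2\le\|v_{j+1}\|^2-\|v_j\|^2$. Summing proves the first part of (8). The second part follows from $x_{n+1}\in G_{i^*}(z_n)$ and the Cauchy–Schwarz inequality. □

**Lemma 5.** *The quantity $\Xi=(m\sum_ns_n^2)^{1/2}$ is finite on every run, and $\mathbb E\,\Xi^2\le\bar R^2$. Moreover, $\sum_n\sum_ir_{n,i}^2\le\Xi^2$.*

**Proof.** By (8), $ms_n^2\le2m(m+1)\Delta_n+\xi_n$, which is summable. The last assertion follows from $2\tilde q_i\ge1/m$.

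Let $\mathbb E_n$ denote expectation conditional on the cycles before $n$, and put $\phi(x)=\sum_i\tilde q_i\operatorname{dist}(x,G_i(x))^2$. The index $i_j$ is independent of $v_j$, and $v_{j+1}\in G_{i_j}(v_j)$. Therefore $\mathbb E_n\phi(v_j)\le\mathbb E_n\|v_{j+1}-v_j\|^2$ for $j<m$. Since $J$ is independent of $v_0,\dots,v_{m-1}$,
$$m\,\mathbb E_n\phi(z_n)=\sum_{j=0}^{m-1}\mathbb E_n\phi(v_j)\le\mathbb E_n\Delta_n.$$
Now sum the identities $ms_n^2=2m\phi(z_n)+\xi_n$ and take expectations. □

The next lemma converts this mean-square estimate into a bound for every output.

**Lemma 6.** *Let $K=|I_n|$ and $\Xi_n=(m\sum_{k\in I_n}s_k^2)^{1/2}$. Then*
$$B_n\le\Xi_n\Big(\frac4{K^{3/2}}+\frac2{\sqrt{mK}}\Big).$$

**Proof.** Since $q_i(\ell^k)\le2\tilde q_i$ in cycle $k$, the increment $h_i=r_{k,i}/(2s_k)$ satisfies the hypothesis of Lemma 3. Each stage starts from $\ell=0$, so
$$\sum_{k\in I_n}\frac{r_{k,i}}{s_k}\le4\sqrt m+2K\quad\text{for every }i.$$
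By Hölder's inequality,
$$K=\sum_{k\in I_n}s_k^{-2/3}s_k^{2/3}\le\Big(\sum_{k\in I_n}s_k^{-1}\Big)^{2/3}\Big(\sum_{k\in I_n}s_k^2\Big)^{1/3}.$$
Thus $\sum_{k\in I_n}s_k^{-1}\ge K^{3/2}\sqrt m/\Xi_n$. Dividing the first estimate by this one completes the proof. □

**Theorem 1.** *Suppose that Assumption A holds. Then Algorithm 1 has the following properties.*

(i) *For every $n$, the points $z_k$ and weights $\gamma_{n,k}$, $k\in I_n$, form a $\Gamma_n$-certificate.*

(ii) *Let $\delta>0$. On every run there is a first cycle $n_\delta$ with $\Gamma_{n_\delta}\le3\omega(\delta)$. The expected number of Tseng steps up to the end of that cycle is at most*
$$2m\Big(4+\log_2\frac{\omega(\delta)}\delta\Big)+56\,m\Big(\frac{\tau\bar R}\delta\Big)^{2/3}+684\Big(\frac{\tau\bar R}\delta\Big)^2. \tag{9}$$

(iii) *On every run, $\{x_n\}$, $\{z_n\}$ and $\{\bar z_n\}$ converge strongly to $\hat x$, the minimum-norm point of $\Omega$.*

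**Proof.** (i) We have $\lambda_k=\lambda_n\le1$ for $k\in I_n$. By Lemma 2(iii), $\sum_k\gamma_{n,k}\rho_i(z_k)\le\alpha_n/\lambda_n\le\Gamma_n$.

(ii) Put $\varepsilon=3\omega(\delta)$, and allow $n_\delta=\infty$ for the moment. Since $\operatorname{dist}(T_ix,Q)\le\tau\operatorname{dist}(x,T_i^{-1}Q)$, Lemma 2(ii) gives $\alpha_n\le\tau B_n+\beta_n$. If there is no reset after cycle $n$, then $\beta_n\le\alpha_n/2$, and so
$$\lambda_n\Gamma_n=\alpha_n\le2\tau B_n. \tag{10}$$

Suppose instead that there is a reset after cycle $n$. By (6) and Jensen's inequality, $\beta_n\le\lambda_n\omega(\alpha_n)$. Also $\alpha_n<2\beta_n=\lambda_n\Gamma_n$. Hence $\Gamma_n\le2\omega(\lambda_n\Gamma_n)$. If both $\Gamma_n>\varepsilon$ and $\lambda_n\le\delta/\varepsilon$ held, we would obtain
$$\Gamma_n\le2\omega(\delta\Gamma_n/\varepsilon)\le2(\Gamma_n/\varepsilon)\omega(\delta)=\tfrac23\Gamma_n,$$
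which is impossible. Thus, before cycle $n_\delta$, only step sizes larger than $\delta/\varepsilon$ are halved. Consequently
$$\lambda_n>\frac\delta{2\varepsilon}\quad\text{for all }n\le n_\delta. \tag{11}$$
These cycles therefore belong to at most $2+\log_2(\varepsilon/\delta)\le4+\log_2(\omega(\delta)/\delta)$ stages.

Consider one such stage, with step size $\lambda$. If its $K$th cycle precedes $n_\delta$ and is not followed by a reset, then (10) and Lemma 6 give
$$\lambda\varepsilon<\tau\Xi\big(8K^{-3/2}+4(mK)^{-1/2}\big).$$
One of the two terms on the right exceeds $\lambda\varepsilon/2$. Hence the stage contains at most
$$1+\Big(\frac{16\tau\Xi}{\lambda\varepsilon}\Big)^{2/3}+\frac1m\Big(\frac{8\tau\Xi}{\lambda\varepsilon}\Big)^2$$
cycles $n\le n_\delta$. The numbers $1/(\lambda\varepsilon)$ double from one stage to the next and stay below $2/\delta$ by (11). Summing the two geometric series gives
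$$n_\delta\le4+\log_2\frac{\omega(\delta)}\delta+28\Big(\frac{\tau\Xi}\delta\Big)^{2/3}+\frac{342}m\Big(\frac{\tau\Xi}\delta\Big)^2.$$
This is finite on every run. Multiplying by $2m$ and using Lemma 5 and Jensen's inequality, we obtain (9).

(iii) If $k$ is a power of $2$ and $n\ge k$, then $x_n\in W(x_k)$. By (5),
$$\|x_n-x_k\|^2\le\lim_l\|x_l\|^2-\|x_k\|^2.$$
Thus $\{x_n\}$ is a Cauchy sequence. Its limit $x^*$ satisfies $\|x^*\|\le R$, and $z_n\to x^*$ by (8).

By Lemma 5, $s_n\to0$. Set $\gamma_{n,k}=0$ for $k\notin I_n$. Then $\gamma_{n,k}\le s_n/s_k\to0$ for each fixed $k$. Since $\rho_i$ is continuous, it follows that
$$\bar z_n\to x^*,\qquad\sum_k\gamma_{n,k}\rho_i(z_k)\to\rho_i(x^*).$$

By (ii), $\inf_n\Gamma_n=0$. If $\Gamma_n=0$ for some $n$, then $z_n\in\Omega$ by (i). In that case $\|z_n\|\ge R$, and all later points equal $\hat x$ by Lemma 4. Otherwise $\liminf_n\Gamma_n=0$, and (i) gives $\rho_i(x^*)=0$ for all $i$. Then $x^*\in\Omega$ and $\|x^*\|\le R$, so $x^*=\hat x$. □

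If all $A_i$ are $L$-Lipschitz with $L\ge1$, take $\omega(s)=Ls$ and $\delta=\varepsilon/(3L)$. The expected cost of an $\varepsilon$-certificate is then
$$O\Big(m\log(2L)+m\big(L\tau\bar R/\varepsilon\big)^{2/3}+\big(L\tau\bar R/\varepsilon\big)^2\Big),$$
with an absolute constant.

We now turn to Algorithm 2.

**Lemma 7.** *Under Assumption A, the inner routine terminates and $\Omega\subset G_i(x)$. With $r=\operatorname{dist}(x,G_i(x))$, it uses at most $1+4\tau^2r^2/\eta^2$ Tseng steps. The point $Y=Y_i(x)\in C_i$ satisfies*
$$\|Y-T_ix\|\le\tau r+\eta,\qquad\langle A_iY,Y-v\rangle\le3\omega(\eta)\|Y-v\|\quad\forall v\in C_i. \tag{12}$$

**Proof.** By Lemma 2(i) and induction, both half-spaces that define $u_{t+1}$ contain $S_i$. Hence, for every $t$ that is reached,
$$S_i\subset\{v:\langle u_t-u_0,v-u_t\rangle\ge0\},\qquad\|u_t-u_0\|\le\operatorname{dist}(u_0,S_i).$$

Let $\lambda=\eta/(2\omega(\eta))$. If $\|a\|>\eta$, then $\|b\|\le\lambda\omega(\|a\|)\le\|a\|/2$. Lemma 2(ii) then gives $\|u_{t+1}-u_t\|>\eta/2$, and therefore
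$$\|u_{t+1}-u_0\|^2\ge\|u_t-u_0\|^2+\eta^2/4.$$
So the routine stops at some $t\le4\|u_t-u_0\|^2/\eta^2$, and $\Omega\subset G_i(x)$.

Every $p\in G_i(x)$ satisfies $\|u_t-u_0\|\le\|T_ip-u_0\|\le\tau\|p-x\|$. Thus $\|u_t-u_0\|\le\tau r$, which proves the cost bound and the first part of (12). At the last step, $\|a\|\le\eta$ and $\|b\|\le\eta/2$, so $\|d\|/\lambda\le3\omega(\eta)$. Lemma 2(i) gives the second part. □

**Theorem 2.** *Suppose that Assumption A holds and that each $A_i$ is uniformly pseudomonotone on $C_i$ with modulus $\chi$. Let $\delta>0$, $M\ge1$ and $\eta\in(0,\delta]$ satisfy (7), and put $X=\tau\bar R/\delta$. Then every run of Algorithm 2 stops and returns an $8\omega(\delta)$-solution of norm at most $\|\hat x\|$. The expected number of Tseng steps is at most*
$$2m+8mX^{2/3}+10mX^2M^{-4/3}+38\Big(\frac{\tau\bar R}\eta\Big)^2. \tag{13}$$

**Proof.** *Accuracy.* Suppose that the algorithm stops after cycle $n$. Lemma 4 gives $\|\bar z_n\|\le R$. For $k\in I_n$ we have $z_k\in W(c_n)$ and $\|z_k\|\le\|x_{n+1}\|$. By (5), $\|z_k-c_n\|\le M\delta/\tau$, and hence $\|z_k-\bar z_n\|\le2M\delta/\tau$.

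Fix $i$, and write $\gamma_k=\gamma_{n,k}$, $Y_k=Y_i(z_k)$ and $\bar y=\sum_k\gamma_kY_k\in C_i$. By (12) and the stopping test, $\sum_k\gamma_k\|Y_k-T_iz_k\|\le2\delta$. Therefore
$$\|\bar y-T_i\bar z_n\|\le2\delta,\qquad\sum_k\gamma_k\|Y_k-\bar y\|\le(2M+4)\delta.$$
Let $v\in C_i$ with $\|v-\bar y\|\le\delta$. Then $\sum_k\gamma_k\|Y_k-v\|\le7M\delta$. Uniform pseudomonotonicity, (12), Jensen's inequality and (7) give
$$\langle A_iv,\bar y-v\rangle\le\sum_k\gamma_k\,\chi\big(3\omega(\eta)\|Y_k-v\|\big)\le\delta\omega(\delta).$$
By (6), it follows that
$$\langle A_i\bar y,\bar y-v\rangle\le2\delta\omega(\delta). \tag{14}$$

Now put $\lambda=\delta/(2\omega(\delta))\le1$, $w=P_{C_i}(\bar y-\lambda A_i\bar y)$ and $s=\|\bar y-w\|$. The projection inequality gives $\langle A_i\bar y,\bar y-w\rangle\ge s^2/\lambda$. If $s>\delta$, then $v=\bar y+(\delta/s)(w-\bar y)$ lies in $C_i$ and satisfies
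$$\langle A_i\bar y,\bar y-v\rangle\ge\delta s/\lambda>2\delta\omega(\delta),$$
contrary to (14). So $s\le\delta$, and Lemma 2(iii) yields $\|\bar y-P_{C_i}(\bar y-A_i\bar y)\|\le2\omega(\delta)$. By (6), the map $u\mapsto u-P_{C_i}(u-A_iu)$ has modulus of continuity $3\omega$. Hence
$$\rho_i(\bar z_n)\le2\omega(\delta)+3\omega(2\delta)\le8\omega(\delta).$$

*Cost.* A stage that ends in a reset raises $\|x_n\|^2$ by more than $(M\delta/\tau)^2$. The number $P$ of resets is therefore at most $X^2/M^2$. Let $Z_j^2$ be the sum of $ms_k^2$ over stage $j$, so that $\sum_jZ_j^2=\Xi^2$.

If the $K$th cycle of stage $j$ is followed by neither a reset nor a stop, Lemma 6 gives
$$\delta<\tau Z_j\big(4K^{-3/2}+2(mK)^{-1/2}\big).$$
Thus stage $j$ has at most $1+4(\tau Z_j/\delta)^{2/3}+16(\tau Z_j/\delta)^2/m$ cycles. In particular, the total number $n^*$ of cycles is finite on every run. By Hölder's inequality,
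$$\sum_jZ_j^{2/3}\le(P+1)^{2/3}\,\Xi^{2/3}\le\big(1+(X/M)^{4/3}\big)\,\Xi^{2/3}.$$
Together with Lemma 5, this gives
$$\mathbb E\,n^*\le1+4X^{2/3}+5X^2M^{-4/3}+16X^2/m.$$

The inner routine is called $2mn^*$ times. The squared distances $r^2$ of Lemma 7 sum to at most $R^2$ over the calls in Step 2 of the cycles, by (8). They sum to at most $\Xi^2$ over the calls in Step 3, by Lemma 5. So the number of Tseng steps is at most
$$2mn^*+4\tau^2(R^2+\Xi^2)/\eta^2.$$
Taking expectations and using $R^2\le\bar R^2/2$ and $\eta\le\delta$, we obtain (13). □

If $M\ge X$, then (13) is at most $2m+18mX^{2/3}$ plus a term independent of $m$. A different choice of $M$ balances the last two terms of (13).

**Corollary 1.** *In Theorem 2, suppose that $\|A_iu-A_iv\|\le L\|u-v\|^\nu$ with $\nu\in(0,1]$, and that $\chi(s)=\kappa s$ with $\kappa\ge1$. (For monotone operators, $\kappa=1$.) For $\varepsilon\in(0,1]$, the parameters can be chosen from $\varepsilon,m,L,\nu,\kappa,\tau$ so that Algorithm 2 returns an $\varepsilon$-solution at expected cost*
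$$O\big(m\,\varepsilon^{-2/(3\nu)}+m^{3/(3+2\nu)}\varepsilon^{-2/\nu}\big).$$
*The constant depends only on $L,\nu,\kappa,\tau$ and $\bar R$.*

**Proof.** Take $\omega(s)=s+Ls^\nu$, which satisfies $\omega(cs)\le c^\nu\omega(s)$ for $c\le1$. Choose
$$\delta=\Big(\frac\varepsilon{8(1+L)}\Big)^{1/\nu},\qquad M=m^{3\nu/(6+4\nu)},\qquad\eta=\delta\,(21\kappa M)^{-1/\nu}.$$
Then $8\omega(\delta)\le\varepsilon$ and (7) holds. Since $mM^{-4/3}=M^{2/\nu}=m^{3/(3+2\nu)}$, the claim follows from (13). □

## 5. Applications

In the following two settings, the certificate of Algorithm 1 already controls the single point $\bar z_n$. The cost is then given by (9).

### 5.1. Split Variational Inequalities with Error Bounds

**Corollary 2.** *Suppose that Assumption A holds and that, for some modulus $\psi$,*
$$\operatorname{dist}(T_ix,S_i)\le\psi(\rho_i(x))\quad\text{for all }i\text{ and }\|x\|\le R.$$
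*Then Algorithm 1 satisfies $\max_i\operatorname{dist}(T_i\bar z_n,S_i)\le\psi(\Gamma_n)$. If, in addition, $\operatorname{dist}(x,\Omega)\le\sigma\max_i\operatorname{dist}(T_ix,S_i)$ for $\|x\|\le R$, then*
$$\|\bar z_n-\hat x\|^2\le2R\sigma\,\psi(\Gamma_n).$$

**Proof.** The first claim follows from Theorem 1(i), the convexity of $\operatorname{dist}(\cdot,S_i)$ and the concavity of $\psi$. Let $p=P_\Omega(\bar z_n)$. Since $\|\bar z_n\|\le R$ and $\langle\hat x,\hat x-p\rangle\le0$,
$$\|\bar z_n-\hat x\|^2\le2\langle\hat x,\hat x-\bar z_n\rangle\le2\langle\hat x,p-\bar z_n\rangle\le2R\operatorname{dist}(\bar z_n,\Omega).\qquad\square$$

### 5.2. Split Convex Minimization with Multiple Output Sets

Let $g_i:H_i\to\mathbb R$ be convex and differentiable, with uniformly continuous gradients. For $A_i=\nabla g_i$, problem (2) asks for $x$ such that $T_ix$ minimizes $g_i$ over $C_i$ for every $i$.

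**Corollary 3.** *Suppose that this problem has a solution and that (A3) holds. Then Algorithm 1 converges strongly to its minimum-norm solution. For all $n$ and $i$, the point $\bar y_{n,i}=\sum_{k\in I_n}\gamma_{n,k}y_{k,i}\in C_i$ satisfies*
$$\|T_i\bar z_n-\bar y_{n,i}\|\le\Gamma_n,\qquad g_i(\bar y_{n,i})-\min_{C_i}g_i\le3\omega(\tau R)\,\Gamma_n.$$

**Proof.** The gradients are monotone, so Theorem 1 applies. The first estimate follows from $\alpha_n\le\Gamma_n$.

Put $p=T_i\hat x$. Since $p=P_{C_i}(p-\lambda_kA_ip)$ and $\|z_k-\hat x\|\le R$, we have $\|y_{k,i}-p\|\le\tau R+\omega(\tau R)\le2\omega(\tau R)$. Convexity and Lemma 2(i) give
$$g_i(y_{k,i})-g_i(p)\le2\omega(\tau R)\,\frac{\|a_{k,i}\|+\|b_{k,i}\|}{\lambda_k}.$$
Average over $k\in I_n$ and use $\alpha_n+\beta_n\le\frac32\lambda_n\Gamma_n$. □

## 6. Worst-Case Examples

We use the standard technique of revealing one coordinate at a time [19]. The random placement of a chain among the outputs is adapted from [8]. Working in a nonseparable space lets us avoid concentration estimates.

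Throughout this section, $N\ge1$, $H=H_i=C_i=\ell_2([0,1])$ and $T_i=I$. Thus $\rho_i(x)=\|A_ix\|$. A *method* uses a random seed, adaptively makes calls $(i,x)\mapsto A_ix$, and returns finitely many weighted points. We assume that it is measurable. In particular, each coordinate $x(\theta)$ of a queried or returned point is jointly measurable in $\theta$, the seed and the data from which the point is computed.

**Theorem 3.** *Let $\nu\in(0,1]$. There are $c,\varepsilon_0>0$, depending only on $\nu$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. Suppose that a method makes at most $\mathcal Q$ calls and succeeds with probability at least $1/2$ on every problem of the stated class.*

(i) *If it finds an $\varepsilon$-certificate for monotone, affine, $1$-Lipschitz operators with $\|\hat x\|=1$, then $\mathcal Q\ge c\,(m\varepsilon^{-2/3}+\varepsilon^{-2})$.*

(ii) *If it finds an $\varepsilon$-solution for monotone $\nu$-Hölder operators with constant $1$ and $\|\hat x\|=1$, and if $m\ge\varepsilon^{-2/(3\nu)}$, then $\mathcal Q\ge c\,m\varepsilon^{-2/(3\nu)}$.*

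(iii) *If it finds an $\varepsilon$-solution for quasimonotone $1$-Lipschitz operators with a common Minty solution of norm $1$, and if $m\ge\varepsilon^{-2}$, then $\mathcal Q\ge c\,m\varepsilon^{-2}$.*

**Proof.** For $k\ge2$, draw $\theta_1,\dots,\theta_k$ independently and uniformly from $[0,1]$. Let $e_j$ be the unit coordinate vector at $\theta_j$, and put
$$x[j]=\langle x,e_j\rangle,\qquad h=k^{-1/2},\qquad p=h\sum_{j=1}^ke_j.$$
Every vector in $H$ has countable support. By Fubini's theorem, a vector computed independently of $\theta_j$ is almost surely orthogonal to $e_j$.

*Step 1: two active operators.* Let $A_i=0$ for $i\ge2$, and let
$$A_0x=\tfrac12\sum_{j=1}^k(x[j]-x[j-1])e_j\quad\text{with }x[0]:=x[k],\qquad A_1x=(x[1]-h)e_1.$$
These operators are monotone, affine and $1$-Lipschitz, and $\hat x=p$.

By induction on $t\le k$, the $t$th query almost surely depends only on the seed and $\theta_1,\dots,\theta_{t-1}$. Indeed, such a query is almost surely orthogonal to $e_t,\dots,e_k$, so its answer involves only $e_1,\dots,e_t$. After at most $k-1$ calls, every returned point therefore has $x[k]=0$ almost surely. For such a point,
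$$2\rho_0(x)+\rho_1(x)\ge|x[1]|+|x[1]-h|\ge h.$$
For $k=\lfloor(4\varepsilon)^{-2}\rfloor$ we have $h>3\varepsilon$, so these points cannot form an $\varepsilon$-certificate. Hence $\mathcal Q\ge k$ in (i).

*Step 2: a hidden chain.* Let $k\le m/2$. Suppose that $A^{(j)}$, $1\le j\le k$, depends only on $e_1,\dots,e_j$. Suppose also that, for $j\ge2$, $A^{(j)}x=0$ whenever $x[j-1]=x[j]=0$. Choose distinct indices $\pi(1),\dots,\pi(k)$ uniformly at random, set $A_{\pi(j)}=A^{(j)}$, and let all other operators vanish. We claim that if $\mathcal Q\le km/64$, then with probability at least $7/8$ every returned point has $x[k]=0$.

Run the method against a simulated oracle with a level $l$, initially $0$. On a call $(i,x)$, the oracle first raises the level by one if $l<k$ and $i=\pi(l+1)$. It then answers $A^{(j)}x$ if $i=\pi(j)$ for some $j$ not exceeding the current level, and it answers $0$ otherwise.

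A point produced at level $l$ is computed without $\theta_{l+1},\dots,\theta_k$. It is therefore almost surely orthogonal to $e_{l+1},\dots,e_k$, and all $A^{(j)}$ with $j\ge l+2$ vanish there. So the simulated answers are almost surely the true ones, and it suffices to bound the probability of reaching level $k$.

Condition on the seed, all $\theta_j$, and $\pi(1),\dots,\pi(l)$. The indices requested at level $l$ follow a fixed sequence until $\pi(l+1)$ is requested, and $\pi(l+1)$ is uniform on at least $m/2$ indices. Hence level $l$ is reached and then left within $m/32$ calls with probability at most $1/16$. Reaching level $k$ within $km/64$ calls requires at least $k/2$ such short levels. By Markov's inequality, this has probability at most $1/8$. The claim follows.

*Step 3: proof of (i) and (ii).* Let $f_1=e_1$ and $f_j=(e_j-e_{j-1})/\sqrt2$ for $j\ge2$. Put
$$t_j(x)=\langle f_j,x-p\rangle,\qquad A^{(j)}x=\tfrac12\operatorname{sign}(t_j(x))\,|t_j(x)|^\nu f_j.$$
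These operators are monotone and $\nu$-Hölder with constant $1$. They satisfy the conditions of Step 2, and $\hat x=p$.

If $x[k]=0$, then $t_1(x)+\sqrt2\sum_{j\ge2}t_j(x)=-h$. Hence $\sum_j|t_j(x)|\ge h/\sqrt2$, and $\max_i\rho_i(x)>k^{-3\nu/2}/4$. Take $k=\lfloor(4\varepsilon)^{-2/(3\nu)}\rfloor$, which is at most $m/2$ under the hypothesis of (ii). Then $x$ is not an $\varepsilon$-solution, and Step 2 proves (ii).

For $\nu=1$ the operators are affine. Averaging the inequality $\sum_j|t_j(x)|\ge h/\sqrt2$ shows that points with $x[k]=0$ cannot form an $\varepsilon$-certificate either. Together with Step 1, this proves (i) for $m\ge\varepsilon^{-2/3}$. For smaller $m$ we have $m\varepsilon^{-2/3}\le\varepsilon^{-2}$, and Step 1 suffices.

*Step 4: proof of (iii).* Now set $x[0]:=h$ and
$$A^{(j)}x=-\big(\min\{x[j-1],\,h-x[j]\}\big)_+\,e_j.$$
This operator is $1$-Lipschitz. It is quasimonotone because it is a nonnegative multiple of a constant vector. It satisfies the conditions of Step 2, and $\langle A^{(j)}x,x-p\rangle\ge0$ for all $x$.

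If $x[k]=0$, let $j\ge1$ be the first index with $x[j]\le h/2$. Then $\|A^{(j)}x\|\ge h/2$. For $k=\lfloor(3\varepsilon)^{-2}\rfloor\le m/2$ we have $h/2>\varepsilon$, and Step 2 completes the proof. □

**Remark 4.** Theorem 3 has three consequences.

(a) Part (i) shows that Theorem 1(ii) has the optimal order in both $m$ and $\varepsilon$ for Lipschitz operators. It also shows that Corollary 1 with $\nu=1$ is optimal for $m\ge\varepsilon^{-10/3}$.

(b) In Step 1, only calls to $A_0$ and $A_1$ carry information. The method of [6] evaluates every operator twice per iteration. In the worst case it therefore needs at least order $\varepsilon^{-2}$ iterations and $m\varepsilon^{-2}$ evaluations. For $m\approx\varepsilon^{-4/3}$ this is $\varepsilon^{-10/3}$, against $\varepsilon^{-2}$ for Algorithm 1.

(c) Parts (i) and (ii) of Theorem 1 use pseudomonotonicity only to know that $S_i$ is closed and convex and lies in $Q$. They remain valid for arbitrary uniformly continuous operators if each $S_i$ is replaced by the set of Minty solutions and the resulting $\Omega$ is nonempty. By Theorem 3(iii), certificates cannot be replaced by single points at the same cost in that generality.

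## 7. Conclusions

We proved strong convergence to the minimum-norm solution of a solvable SVIPMOS with uniformly continuous pseudomonotone operators, without linesearch or weak continuity. We also bounded the cost of a residual certificate for every modulus of continuity. For Lipschitz operators, the bound $O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ is optimal. Under uniform pseudomonotonicity with known moduli, a second method returns a single approximate solution. Our bounds count operator evaluations and projections onto the given sets, and we have not tested the methods numerically.

Two questions remain open. The first is whether the term $N^{3/5}\varepsilon^{-2}$ for monotone Lipschitz operators can be reduced. The second is whether a single $\varepsilon$-solution can be found with fewer than order $N\varepsilon^{-2}$ evaluations for all Lipschitz pseudomonotone operators.
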